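# Quantize-and-Forward Is Not Always Optimal for the Gaussian Noise-Observing Relay Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the scalar Gaussian channel with a relay that observes only a noisy version of the destination noise and has a digital link to the destination. Razaghi and Caire pointed out that it is unknown whether the quantize-and-forward (QF) rate is the capacity of this channel. We show that in general it is not. For every $k$ and every sufficiently small signal-to-noise ratio (SNR), there are a relay noise level and a link rate for which the capacity exceeds the $k$-letter QF rate, optimized over all input distributions, quantizers and time sharing. Thus no extension of fixed length repairs the single-letter formula. The gap we establish is small in absolute terms. It comes from a quantizer on longer blocks whose error is shaped to avoid the directions of the source codewords. We also show that the failure is confined to low SNR: at SNR at least $4.2$ (about 6.2 dB), Gaussian QF achieves the capacity for every relay noise level and every link rate.

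## I. INTRODUCTION

This paper studies a relay that hears nothing from the source, but has a noisy view of the noise at the destination. Such a relay has no message to decode, so quantize-and-forward (QF) is the natural strategy. We ask whether the QF rate is the capacity when the channel is Gaussian, and find that the answer depends on the SNR.

### A. Noisy Cross Determinism

Consider the real memoryless channel

$$Y=X+Z,\qquad Y_r=Z+Z_r, \tag{1}$$

where $Z\sim\mathcal N(0,1)$ and $Z_r\sim\mathcal N(0,\epsilon/(1-\epsilon))$ are independent and $0<\epsilon<1$. The source has power $P$, and the relay has a noiseless link of rate $R_0$ to the destination. Rates are in nats. Let $C$ be the capacity and let $C_0=\frac12\log(1+P)$.

The parameter $\epsilon$ equals $\operatorname{Var}(Z|Y_r)$. At $\epsilon=0$ the relay observation is a function of $(X,Y)$, a relation that Razaghi and Caire [1] call *cross determinism*. The cut-set bound $C_0+R_0$ is then achievable [2]. For $\epsilon>0$ we are interested in the *penalty*

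$$\delta=C_0+R_0-C.$$

The $k$-letter QF rate is

$$R^{(k)}=\frac1k\sup\min\big\{I(X;Y,U|Q),\; I(X;Y|Q)+kR_0-I(U;Y_r|X,Y,Q)\big\}. \tag{2}$$

Here $X,Y,Y_r$ are blocks of $k$ symbols, $U$ is the quantizer output, and $Q$ is a time-sharing variable. The supremum is over all laws $p(q)p(x|q)p(u|y_r,q)$ with $\mathbb E|X|^2\le kP$. The power and each information term are averages over $Q$, so by Carathéodory's theorem it does not matter whether $Q$ is finite.

The compress-and-forward theorem [3], [4, Ch. 16], applied to blocks, gives $R^{(k)}\le C$. The generalized hash-and-forward rate of [1, Theorem 1], optimized with time sharing, equals $R^{(1)}$. Put $\delta^{(k)}=C_0+R_0-R^{(k)}$.

A Gaussian input and a Gaussian quantizer achieve

$$R_G=C_0+R_0-\frac12\log\Big(1+\frac{\epsilon(1+P)}{P+\epsilon}\big(e^{2R_0}-1\big)\Big). \tag{3}$$

The optimality of QF for this channel is stated as an open question in [1, Sec. I-A]. Our main result answers it in the negative.

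*Theorem 1:* Fix $k\ge1$, and let $r$ be an even integer that is sufficiently large in terms of $k$. For the channels (1) with $\epsilon=P^r$ and $R_0=r^2P$,

$$\limsup_{P\to0}\ \delta/\epsilon\le r^2-r+1, \tag{4a}$$

$$\liminf_{P\to0}\ \delta^{(k)}/\epsilon\ge r^2-1. \tag{4b}$$

In particular, $R^{(k)}<C$ for these channels whenever $P$ is sufficiently small.

The penalty in (3) is asymptotic to $r^2\epsilon$ for these channels. Thus non-Gaussian choices in dimension $k$ save at most about $\epsilon$, while a saving of about $r\epsilon$ is possible. The better strategy is itself a form of QF, on blocks whose length grows as $P\to0$. The theorem also applies to the complex channel, one use of which is two uses of (1).

The second result shows that a restriction to low SNR is necessary.

*Theorem 2:* If $R_G\ge\frac12\log\frac{26}{5}$, then $C=R^{(1)}=R_G$. In particular, this holds for all $\epsilon\in(0,1)$ and $R_0\ge0$ when $P\ge21/5$.

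### B. Related Work

For finite alphabets, Ahlswede and Han [5] conjectured that the single-letter QF rate is the capacity whenever the relay observes an i.i.d. channel state. The conjecture holds under exact cross determinism [2] and for modulo-sum channels [6]. Theorem 1 disproves its Gaussian version. Upper bounds for this class were given by Tandon and Ulukus [7] and strengthened by El Gamal, Gohari and Nair [8], who also treat a Gaussian example. Zhou and Yu [9] approximate the capacity of Gaussian relay channels with correlated noises to within a constant.

Multi-letter coding is known to beat the Han–Kobayashi and Marton regions on suitably chosen discrete channels [10], [11]. For Gaussian networks, several works show that Gaussian distributions can be suboptimal [12]–[14]. Closest to this paper is the work of Liu [13], who studies the entropy gain $h(X+W)-h(W)$ penalized by the Fisher information of $W$. He shows that the Gaussian pair is suboptimal at low power and locally optimal at higher power. The same functional governs (1). The additional difficulty in Theorem 1 is that the comparison is against all distributions in a given dimension.

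Section III uses Šidák's inequality [15] to find a large set of vectors that are weakly correlated with many given directions, as Gluskin [16] did in convex geometry. It also uses a second-moment form of soft covering [17]. The link between Gaussian moments and near-capacity inputs in Section IV is familiar from [18]. Section V combines the log-Sobolev inequality of Fathi, Indrei and Ledoux [19] with a decomposition into mixture components, in the spirit of [20].

## II. THE QUANTIZATION PENALTY AND FISHER INFORMATION

Let $S=\mathbb E[Z|Y_r]$ and $N=Z-S$. Then $S\sim\mathcal N(0,1-\epsilon)$ and $N\sim\mathcal N(0,\epsilon)$ are independent, and observing $Y_r$ is equivalent to observing $S$. The last term of (2) equals $I(U;S|Z,Q)$.

We write $\gamma$ for the standard Gaussian measure and for its density, and $G$ for a standard Gaussian vector independent of everything else. The Fisher information of a vector $W$ with density $p$ is $J(W)=\int|\nabla p|^2/p$. Its conditional version $J(W|V)$ is the average over $V$, and $J(W|V)\ge J(W)$. By de Bruijn's identity, $t\mapsto h(W+\sqrt tG)$ is concave with slope at most $\frac12J(W)$.

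Call $W$ *regular* if it has a finite second moment and is the sum of some vector and an independent $\mathcal N(0,tI)$ vector with $t>0$. A regular vector has a smooth positive density, finite entropy and finite Fisher information. Given anything the relay produces, a block of $Z$ is regular.

*Lemma 1:* Let $S,N,Z$ be blocks of length $n$, let $(M,S)$ be independent of $N$, and put $F=J(Z|M)/n$. Then $1\le F\le1/\epsilon$ and

$$\frac1nI(M;S|Z)\ \ge\ \Lambda(F)\triangleq\frac12\log\frac{1-\epsilon}{1-\epsilon F}\ \ge\ \frac\epsilon2(F-1). \tag{5}$$

The first inequality is an equality if $M$ is $S$ plus white Gaussian noise.

*Proof:* We have $F\ge J(Z)/n=1$. Tweedie's formula gives $\mathbb E[N|Z,M]=-\epsilon\nabla\log p(Z|M)$. The mean-square error in estimating $N$ from $(Z,M)$ is therefore $n\epsilon(1-\epsilon F)$, and

$$h(N|Z,M)\le\frac n2\log\big(2\pi e\,\epsilon(1-\epsilon F)\big),$$

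with equality in the Gaussian case. Subtracting this from $h(N|Z)=\frac n2\log(2\pi e\,\epsilon(1-\epsilon))$ bounds $I(M;N|Z)=I(M;S|Z)$. The last inequality in (5) follows from $\log x\ge1-1/x$. ∎

With a Gaussian input and quantizer, the two terms in (2) are

$$\tfrac12\log(1+PF)\qquad\text{and}\qquad C_0+R_0-\Lambda(F). \tag{6}$$

They are equal at a unique $F^*\in[1,1/\epsilon)$, and their common value is (3). At small $P$, Gaussian QF thus needs Fisher information of about $2R/P$ per symbol to support a rate $R$. The next section supports the same rate with less.

## III. A QUANTIZER MATCHED TO THE CODEBOOK

We prove (4a) for every $r\ge2$. Put $\ell=\log(1/P)$ and $\bar R=C_0+R_0$, so that $\bar R/P\to r^2+\frac12$. Fix $\zeta\in(0,1)$. Choose the number of codewords and the block length as

$$m=\lceil P^{-r}\rceil,\qquad d=\big\lfloor (r-\zeta)\ell/\bar R\big\rfloor,$$

and set

$$a=\sqrt{2(r-1+\zeta)\ell},\qquad b=\sqrt{2(r-1)\ell},\qquad T=\frac{dP}{a^2},\qquad \tau=\ell^{-1/2}.$$

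All limits in this section are as $P\to0$ with $r$ and $\zeta$ fixed. The block length $d$ has order $\ell/P$, and

$$\frac1{2T}\to\Big(r^2+\frac12\Big)\frac{r-1+\zeta}{r-\zeta}. \tag{7}$$

We evaluate (2) in dimension $d$ for the following choice.

### A. Encoding

Let $Q=(x_1,\dots,x_m)$ consist of independent $\mathcal N(0,PI_d)$ vectors. The input is $X=x_i$, where $i$ is a uniform index. This meets the power constraint. Write $e_j=x_j/|x_j|$ and define the polytope

$$\Omega=\{w\in\mathbb R^d:\ |\langle w,e_j\rangle|\le b\text{ for all }j\}.$$

Given $Q$, draw $W_0$ from $\gamma$ conditioned on $\Omega$, independently of $(i,S,N)$. The quantizer is the test channel

$$U=S-W,\qquad W=\sqrt T\,(W_0+\sqrt\tau G). \tag{8}$$

Šidák's inequality [15] states that centered jointly Gaussian variables $g_0,\dots,g_m$ satisfy

$$\Pr(|g_j|\le c_j,\ 0\le j\le m)\ge\Pr(|g_0|\le c_0)\,\Pr(|g_j|\le c_j,\ 1\le j\le m).$$

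It has two consequences, valid for every codebook. First, for each unit vector $e$, the variable $|\langle W_0,e\rangle|$ is stochastically smaller than the absolute value of a standard normal. Second, since that absolute value exceeds $b$ with probability at most $e^{-b^2/2}=P^{r-1}$, induction gives

$$\log\frac1{\gamma(\Omega)}\le-m\log(1-P^{r-1})=O(1/P). \tag{9}$$

### B. Decoding

From $(Y,U)$ one can form

$$\frac{Y-U}{\sqrt T}=\frac{x_i}{\sqrt T}+W_0+\sqrt{\tau+\epsilon/T}\;G',$$

where $G'$ is standard Gaussian and independent of $(Q,i,W_0)$. Estimate $i$ by the index $j$ for which this vector has the largest inner product with $e_j$.

We have $|x_i|/(a\sqrt T)\to1$ in probability, and $\langle W_0,e_i\rangle$ is bounded in probability. The inner product with $e_i$ is therefore $a+o(\sqrt\ell)$ in probability.

For $j\ne i$, the spherical tail bound $\Pr(|\langle e_i,e_j\rangle|>t)\le2e^{-dt^2/2}$ and $\log m=o(d)$ show that $\max_{j\ne i}|\langle e_i,e_j\rangle|\to0$ in probability. Also $\max_j\langle G',e_j\rangle\le2\sqrt{\log m}$ with probability tending to one, and $\tau+\epsilon/T\to0$. Since $W_0\in\Omega$, all the other inner products are simultaneously at most $b+o(\sqrt\ell)$ in probability.

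As $a-b$ is a positive multiple of $\sqrt\ell$, the error probability tends to zero. Fano's inequality gives, for small $P$,

$$I(X;Y,U|Q)\ge(1-o(1))\,r\ell\ge d\bar R. \tag{10}$$

### C. The Penalty

The second term of (2) falls short of $d\bar R$ for two reasons: the input is not Gaussian given $Q$, and quantization has a cost.

Unconditionally, $Y\sim\mathcal N(0,(1+P)I_d)$. Hence $dC_0-I(X;Y|Q)=I(Q;Y)$. The density of $Y$ given $Q$ is an average of $m$ independent random densities, each with mean the density of $Y$. Bounding relative entropy by the $\chi^2$-divergence and evaluating the Gaussian integral gives

$$I(Q;Y)\le\frac1m\,\mathbb E\,\chi^2(P_{Y|X}\|P_Y)=\frac{(1+P)^d-1}{m}.$$

Since $dP\le\ell$, we have $(1+P)^d\le1/P$. Therefore

$$dC_0-I(X;Y|Q)\le\epsilon/P=o(\epsilon d). \tag{11}$$

Next fix the codebook and let $H(t)=h(W_0+\sqrt tG)$. Because $U-Z=-(W+N)$ and $H$ is concave,

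$$I(U;S|Z)\le h(W+N)-h(W)=H(\tau+\epsilon/T)-H(\tau)\le\frac{\epsilon}{T\tau}\big(H(\tau)-H(0)\big).$$

By the definition of $W_0$,

$$H(0)=-\mathbb E\log\gamma(W_0)+\log\gamma(\Omega).$$

Entropy is at most cross entropy, so

$$H(\tau)\le-\mathbb E\log\gamma(W_0+\sqrt\tau G)=-\mathbb E\log\gamma(W_0)+\tau d/2.$$

Using (9) and averaging over codebooks, we obtain

$$I(U;S|Z,Q)\le\frac\epsilon T\Big(\frac d2+O\big(\sqrt\ell/P\big)\Big)=(1+o(1))\frac{\epsilon d}{2T}. \tag{12}$$

By (10)–(12), $\delta\le\delta^{(d)}\le(1+o(1))\,\epsilon/(2T)$. Applying (7) and letting $\zeta\to0$ gives

$$\limsup_{P\to0}\frac\delta\epsilon\le\Big(r^2+\frac12\Big)\Big(1-\frac1r\Big)\le r^2-r+1.$$

This proves (4a). ∎

## IV. QUANTIZERS OF FIXED DIMENSION

A penalty of order $P^r$ forces the input to have nearly Gaussian moments up to an order close to $r$. In a fixed dimension, such an input gains very little over a Gaussian one, whatever the quantizer. The relative gain in Section III is $1/r$, so we need an estimate with a smaller relative error.

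### A. Inputs with Nearly Gaussian Moments

*Lemma 2:* Fix $k$. For every sufficiently large even $s$ there is $\eta>0$ with the following property. If all moments of order at most $s$ of $X\in\mathbb R^k$ are within $\eta$ of those of $G$, then every regular $W$ independent of $X$ satisfies

$$I(X;X+W)\le\tfrac12\big(1+s^{-3}\big)J(W). \tag{13}$$

*Proof:* Let $p$ be the density of $W$ and write $J=J(W)$. Constants $K$ depend only on $k$, and constants $K_l$ only on $k$ and $l$. Centering $X$ leaves the mutual information unchanged, so after decreasing $\eta$ we may assume $\mathbb EX=0$.

Let $\kappa$ be the probability density proportional to $(1+|x|^2)^{-k-2}$. Define

$$g=(1-s^{-4})\gamma+s^{-4}\kappa,\qquad \tilde p=p*g,\qquad \phi(x)=-\mathbb E\log\tilde p(W+x)-h(W).$$

The density $\tilde p$ is bounded and has a polynomial lower bound, so $\phi$ is finite. Since entropy is at most cross entropy,

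$$I(X;X+W)\le\mathbb E\phi(X). \tag{14}$$

We bound $\mathbb E\phi(G)$, show that $\phi$ is smooth, and then compare $X$ with $G$.

*The Gaussian input:* By de Bruijn's identity and the convexity of relative entropy,

$$\mathbb E\phi(G)=h(W+G)-h(W)+D(p*\gamma\|\tilde p)\le\tfrac12J+s^{-4}D(p*\gamma\|p*\kappa).$$

Since $\gamma\le K\kappa$, the last divergence is at most $K\|\sqrt{p*\gamma}-\sqrt{p*\kappa}\|_2^2$. The squared Hellinger distance is jointly convex, and

$$\|\sqrt p(\cdot-x)-\sqrt p(\cdot-x')\|_2^2\le\tfrac14|x-x'|^2J.$$

As $\kappa$ has a finite second moment, we conclude that

$$\mathbb E\phi(G)\le\big(\tfrac12+Ks^{-4}\big)J. \tag{15}$$

*Smoothness:* For each $l\ge0$,

$$|\nabla^lg|\le K_l\kappa,\qquad |\nabla^lg|\le K_l(\log s)^{l/2}g. \tag{16}$$

Both bounds follow from $|\nabla^l\kappa|\le K_l\kappa$ and $|\nabla^l\gamma|\le K_l(1+|x|)^l\gamma$. For the second, note that when $|x|^2>16\log s$,

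$$(1+|x|)^l\gamma\le K_le^{-|x|^2/4}\kappa\le K_ls^{-4}\kappa\le K_lg.$$

Put $\varrho=(|\nabla p|*\kappa)/(p*\kappa)$. For $l\ge1$, (16) gives two bounds on $|\nabla^l\tilde p|/\tilde p$. One is $K_l(\log s)^{l/2}$. The other is $K_ls^4\varrho$, obtained by placing one derivative on $p$ and using $\tilde p\ge s^{-4}p*\kappa$.

A derivative of $\log\tilde p$ is a linear combination of products of such ratios, and is therefore bounded. Applying the second bound to one factor of each product and the first bound to the others gives

$$|\nabla^l\log\tilde p|\le K_ls^5\varrho,\qquad l\ge1.$$

We may differentiate $\phi$ under the expectation and integrate by parts once. For $l\ge2$ this yields

$$|\nabla^l\phi(x)|\le K_ls^5\int|\nabla p(w)|\,\varrho(w+x)\,dw. \tag{17}$$

A shift by $z$ changes $\kappa$ by a factor of at most $(1+|z|)^{2k+4}$. Hence $\varrho(w+x)\le(2+|x|)^{4k+8}\varrho(w+x')$ whenever $|x'|\le1$. Integrating over such $x'$ against $\kappa$ shows that the integral in (17) is at most

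$$K(1+|x|)^{4k+8}\int\frac{(|\nabla p|*\kappa)^2}{p*\kappa}\le K(1+|x|)^{4k+8}J,$$

where the last step is the Cauchy–Schwarz inequality.

Let $f(x)=\phi(x)-\phi(0)-\langle\nabla\phi(0),x\rangle$ and $c=4k+10$. We have shown that

$$|\nabla^lf(x)|\le K_ls^5(1+|x|)^cJ\qquad\text{for all }l\ge0. \tag{18}$$

*Comparison:* Since $X$ is centered, $\mathbb E\phi(X)-\mathbb E\phi(G)=\mathbb Ef(X)-\mathbb Ef(G)$. Let $f_0(x)=f(x)\chi(x/s)$, where $\chi$ is a fixed smooth cutoff that equals one for $|x|\le1$ and vanishes for $|x|\ge2$. If $s\ge c+10$ and $\eta\le1$, then (18) gives

$$\mathbb E|f(X)-f_0(X)|\le Ks^{-5}J\,\mathbb E|X|^{c+10}\le Ks^{-5}J,$$

and the same holds for $G$. By (18), the Fourier transform of $f_0$ satisfies

$$|\hat f_0(\omega)|\le K_ls^{5+c+k}(1+|\omega|)^{-l}J.$$

Expand the characteristic functions of $X$ and $G$ to order $s-1$. For $|\omega|\le\sqrt s/e$, their difference is at most

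$$\frac{2\,\mathbb E\langle\omega,G\rangle^s}{s!}+O_s(\eta)=\frac{2|\omega|^s}{2^{s/2}(s/2)!}+O_s(\eta)\le3e^{-s/2},$$

provided that $\eta$ is small enough in terms of $s$. For other $\omega$ the difference is at most $2$. Fourier inversion gives, for $l>k$,

$$|\mathbb Ef_0(X)-\mathbb Ef_0(G)|\le K_ls^{5+c+k}\big(e^{-s/2}+s^{(k-l)/2}\big)J.$$

With $l=3k+2c+18$, the right side is at most $Ks^{-4}J$. Together with (14) and (15), this gives $I(X;X+W)\le(\frac12+Ks^{-4})J$, which implies (13) for large $s$. ∎

### B. Bounding the $k$-Letter Rate

We now prove (4b). Let $r\ge8$ be even and large enough that Lemma 2 applies with $s=r-4$. Then $s^{-3}\le r^{-2}$. The error terms below depend only on $k$ and $r$.

Take any distribution in (2), and write its rate as $\bar R-\delta'$. We may assume $\delta'\le r^2\epsilon$. Let $D_q$ be the relative entropy of the law of $Y$ given $Q=q$ with respect to $\mathcal N(0,(1+P)I_k)$. The power constraint gives $\mathbb ED_Q\le kC_0-I(X;Y|Q)$. The second term of (2) therefore implies

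$$\mathbb ED_Q+I(U;S|Z,Q)\le k\delta'\le kr^2P^r. \tag{19}$$

By Lemma 1 with $M=(U,Q)$,

$$J(Z|U,Q)\le k(1+2\delta'/\epsilon). \tag{20}$$

*Moments of the input:* Call $q$ *good* if $D_q\le P^{r-2}$. By (19), $Q$ fails to be good with probability $O(P^2)$.

Condition on a good $q$. By Pinsker's inequality, the characteristic function of $Y$ is within $O(P^{r/2-1})$ of the Gaussian one. Dividing by the characteristic function of $Z$ gives the same estimate for $X$ at frequencies $|\omega|\le r$. Thus

$$\mathbb E\psi(X)=\mathbb E\psi(\sqrt PG)+O(P^{r/2-1}) \tag{21}$$

whenever $\psi$ is a product of at most $r$ factors of the form $\sin(tx_j)$, with $0\le t\le1$ and $x_j$ a coordinate.

Apply (21) to $\sin^{r-2}(tx_j)$ and integrate over $t\in[0,1]$. The integral of this function is at least a constant times $\min\{1,|x_j|^{r-2}\}$. Summing over the coordinates gives

$$\mathbb E\min\{1,|X|^{r-2}\}=O(P^{r/2-1}).$$

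Hence $|X|>1$ has probability $O(P^{r/2-1})$. Conditionally on $|X|\le1$, we have $\mathbb E|X|^j=O(P^{j/2})$ for all $j\le r-2$.

Now take a monomial of degree $j\le r-4$. Replacing each coordinate by its sine changes the monomial by $O(|x|^{j+2})$. By (21), its mean conditionally on $|X|\le1$ is within $O(P^{j/2+1})$ of its mean under $\sqrt PG$. So, conditionally on a good $q$ and on $|X|\le1$, all moments of $X/\sqrt P$ of order at most $s$ are within $O(P)$ of those of $G$. For small $P$, Lemma 2 applies to this conditional law.

*The rate:* Let $B$ be the indicator that $Q$ is not good or $|X|>1$, and let $\theta=\Pr(B=1)=O(P^2)$. Given $(Q,B)$, the input is independent of $(U,S,N)$, and the law of $(U,S,N)$ does not depend on $B$. The first term of (2) gives

$$k(\bar R-\delta')\le I(X;Y|U,Q)\le H(B)+I(X;Y|U,Q,B).$$

We have $H(B)=o(P)$. Revealing $S$ shows that the event $B=1$ contributes at most

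$$\frac{k\theta}2\log\Big(1+\frac P{\theta\epsilon}\Big)=o(P).$$

On $B=0$, apply Lemma 2 to $X/\sqrt P$ and $Z/\sqrt P$ for each value of $(U,Q)$. This event contributes at most $\frac P2(1+r^{-2})J(Z|U,Q)$. Using (20) and dividing by $kP$, we get

$$r^2+\frac12\le(1+r^{-2})\Big(\frac12+\frac{\delta'}\epsilon\Big)+o(1).$$

It follows that $\delta'/\epsilon\ge r^2-1-o(1)$, uniformly over the distributions in (2). This proves (4b) and completes the proof of Theorem 1. ∎

### C. Discussion

Against white Gaussian quantization error of variance $T$, a block in Section III could carry only about $a^2/2\approx(r-1)\ell$ nats. The codebook holds $r\ell$ nats, so roughly $1/P$ wrong codewords would compete with the right one. Conditioning the error on $\Omega$ removes them all. By (9) this costs $O(1/P)$ nats of entropy, which is negligible compared with $d$, and the penalty is unchanged to first order.

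The codebook must have many more words than dimensions for the channel output to look Gaussian to accuracy $\epsilon$. Lemma 2 shows that no input of fixed dimension combines this accuracy with the same gain.

## V. ACHIEVING THE CAPACITY AT HIGHER SNR

The converse for Theorem 2 needs an inequality that holds in every dimension, with no condition on the input other than its power.

### A. An Entropy Inequality

*Lemma 3:* Let $t\ge21/5$. Let $X$ and $W$ be independent vectors in $\mathbb R^n$, with $W$ regular and $\mathbb E|X|^2\le nt$. Then

$$I(X;X+W)\le\frac n2\log(1+t)+\frac t{2(1+t)}\big(J(W)-n\big). \tag{22}$$

We use the following result [19, Theorem 1]. Suppose that a centered law $\mu$ satisfies the Poincaré inequality $\lambda\operatorname{Var}_\mu g\le\int|\nabla g|^2d\mu$ for all smooth $g$. Then

$$2D(\mu\|\gamma)\le c(\lambda)\int\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2d\mu,\qquad c(\lambda)=\frac{1-\lambda+\lambda\log\lambda}{(1-\lambda)^2}. \tag{23}$$

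In particular, $c(1/3)=\frac32-\frac34\log3<\frac{21}{31}$.

*Proof of Lemma 3:* For side information $V$ about $W$, define

$$\begin{aligned}\alpha&=\mathbb E\big|W-\mathbb E[W|V]\big|^2+J(W)-2n,\\ \beta&=2h(W|V)-n\log(2\pi e)+J(W)-n,\\ \Delta&=J(W|V)-J(W)\ge0.\end{aligned}$$

Center each conditional law of $W$. Then $\alpha-\beta$ is twice the average relative entropy of these laws with respect to $\gamma$, and $\alpha+\Delta\ge0$ is their average relative Fisher information. Put

$$A=\inf_V(3\Delta+\beta),\qquad L(u)=\inf_V(u\alpha-\beta),$$

where the first infimum is over $V$ with $\Delta<\infty$. We show that $L(u)\le0$ for $0<u\le5/26$ by testing each minimizer in the other problem.

*The first minimizer:* Identify $V$ with the distribution of the conditional law $\mu$ of $W$. These distributions have a fixed barycenter, so they form a weakly compact set. We minimize the average of $3J(\mu)+2h(\mu)$, taken to be $+\infty$ when $J(\mu)=\infty$. By the Gaussian log-Sobolev inequality, this functional is at least $2J(\mu)$ plus a constant.

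The functional is also lower semicontinuous. Along a weakly convergent sequence on which it is bounded, the square roots of the densities $f_j$ are bounded in $H^1$. By tightness and Rellich's theorem they converge in $L^2$, and hence in $L^{2+\sigma}$ for small $\sigma>0$. Thus $\int f_j\log_+f_j$ converges. The term $\int f_j\log_+(1/f_j)$ is lower semicontinuous by Fatou's lemma, and $J$ is lower semicontinuous by weak convergence in $H^1$. A minimizer therefore exists.

For $g\in C_c^\infty$ and small $z$, split a component $\mu$ into the two parts $\frac12(1\pm zg)\mu$. This changes the average of $3J+2h$ by

$$z^2\Big(3\int|\nabla g|^2d\mu-\operatorname{Var}_\mu g\Big)+O(z^3),$$

uniformly in $\mu$. By minimality, the bracket is nonnegative for almost every component. Taking a countable dense family of $g$, and then using cutoffs, shows that almost every component satisfies the Poincaré inequality with $\lambda=1/3$.

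By (23), $\alpha-\beta\le\frac{21}{31}(\alpha+\Delta)$ at this minimizer. Hence $A\ge2\Delta+\frac{10}{31}(\alpha+\Delta)\ge0$, and

$$A+L\big(\tfrac5{12}\big)\le3\Delta+\tfrac5{12}\alpha=\tfrac{31}{24}\Big(2\Delta+\tfrac{10}{31}(\alpha+\Delta)\Big)\le\tfrac{31}{24}A. \tag{24}$$

*The second minimizer:* Computing $L(u)$ amounts to minimizing $I(W;V)+\frac u2\mathbb E|W-V|^2$, a rate-distortion problem. By the usual variational formula [21], its value is the infimum of $-\mathbb E\log f_\nu(W)$ over probability measures $\nu$, where

$$f_\nu(w)=\int e^{-u|w-v|^2/2}\nu(dv).$$

This infimum is attained, by Helly's selection theorem and Fatou's lemma. No mass is lost in the limit, since normalizing would lower the value further.

For an optimal $\nu$, the optimal test channel is $e^{-u|w-v|^2/2}\nu(dv)/f_\nu(w)$. Optimality also forces $V=\mathbb E[W|V]$. Let $\rho$ be the score of $W$ and let $\xi=V-\mathbb E[V|W]$. The conditional score of $W$ given $V$ is $\rho(W)+u\xi$. Since $\xi$ is orthogonal to functions of $W$,

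$$\Delta=u^2\,\mathbb E|\xi|^2,\qquad \alpha+\Delta=\mathbb E|\rho(W)+u\xi+W-V|^2\ge(1-u)^2\,\mathbb E|\xi|^2.$$

For $u<1/2$ this gives $\Delta\le u^2\alpha/(1-2u)$. The function $L$ is finite and concave on $(0,\infty)$, and $L'(u)=\alpha$ wherever it is differentiable. At those points,

$$A+L(u)\le3\Delta+u\alpha\le\frac{u(1+u)}{1-2u}L'(u).$$

Thus $(A+L(u))(1+u)^3/u$ is nondecreasing on $(0,1/2)$.

*Combining the two:* For $u\le5/26$, this monotonicity and (24) give

$$A+L(u)\le\frac{5/26}{(31/26)^3}\cdot\frac{(17/12)^3}{5/12}\cdot\frac{31}{24}\,A=\frac{16605940}{16606080}\,A\le A.$$

So $L(u)\le0$.

Take $u=1/(1+t)\le5/26$, and let $V$ be the second minimizer, with $(W,V)$ independent of $X$. Then $I(X;X+W)\le I(X;X+W|V)$. Bounding $h(X+W|V)$ by the cross entropy with $\mathcal N(V,I_n/u)$ yields

$$\begin{aligned}2I(X;X+W)&\le n\log(2\pi/u)+u\big(nt+\mathbb E|W-V|^2\big)-2h(W|V)\\&=n\log(1+t)+(1-u)\big(J(W)-n\big)+L(u).\end{aligned}$$

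This proves (22). ∎

### B. The Converse

*Proof of Theorem 2:* Achievability follows from (6). Since $R_G=\frac12\log(1+PF^*)$, the hypothesis says that $PF^*\ge21/5$. This holds whenever $P\ge21/5$, because $F^*\ge1$.

Consider a code of length $n$ with relay message $M$, so that $H(M)\le nR_0$. Let $X,Y,S,Z$ denote the blocks, and put $F=J(Z|M)/n$. By Fano's inequality, it suffices to show that $I(X;Y,M)\le nR_G$.

Suppose that $F\ge F^*$. Since $X$ is independent of $(M,Z)$, we have $H(M|X,Y)=H(M|Z)\ge I(M;S|Z)$. Lemma 1 and the monotonicity of $\Lambda$ give

$$I(X;Y,M)\le I(X;Y)+H(M)-H(M|X,Y)\le n\big(C_0+R_0-\Lambda(F)\big)\le nR_G.$$

Suppose instead that $F\le F^*$. Apply Lemma 3 with $t=PF^*$ to $\sqrt{F^*}X$ and $\sqrt{F^*}Z$, conditionally on each value of $M$. Averaging gives

$$I(X;Y,M)=I(X;X+Z|M)\le nR_G+\frac{nt}{2(1+t)}\Big(\frac F{F^*}-1\Big)\le nR_G.$$

This completes the proof. ∎

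## VI. CONCLUSION

For the Gaussian noise-observing relay channel, Gaussian QF achieves the capacity at every SNR of at least $4.2$. At sufficiently low SNR, there are channels arbitrarily close to cross determinism on which the single-letter QF rate is below the capacity, and the same is true of each extension of fixed length. The quantization penalty is controlled by the Fisher information of the quantization error. In high dimension, that error can be shaped around the source codebook at almost no cost in Fisher information. We have not determined the capacity at low SNR, nor the smallest SNR above which QF is always optimal.

## REFERENCES

[1] P. Razaghi and G. Caire, "Relay strategies based on cross-determinism for the broadcast relay channel," arXiv preprint, Oct. 2010.

[2] Y.-H. Kim, "Capacity of a class of deterministic relay channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.

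[3] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[4] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[5] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[6] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, 2009.

[7] R. Tandon and S. Ulukus, "A new upper bound on the capacity of a class of primitive relay channels," arXiv:0810.0747.

[8] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

[9] L. Zhou and W. Yu, "Capacity of the Gaussian relay channel with correlated noises to within a constant gap," arXiv:1110.4999.

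[10] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," arXiv:1502.02589.

[11] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[12] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[13] J. Liu, "Stability of the Gaussian stationary point in the Han-Kobayashi region for Z-interference channels," arXiv:2209.00163.

[14] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778.

[15] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[16] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

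[17] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[18] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Proc. Allerton Conf.*, 2010.

[19] M. Fathi, E. Indrei, and M. Ledoux, "Quantitative logarithmic Sobolev inequalities and stability estimates," arXiv:1410.6922.

[20] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," arXiv:1903.04522.

[21] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.
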